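# Detecting Jumps in Metric-Space Conditional Means That Cannot Be Uniformly Estimated

Claude

*Autonomous unpublished manuscript*

**An Example Built from Flag-No-Square Complexes**

## Abstract

Van Dijcke (2025) tests for a jump in a conditional Fréchet mean by comparing Fréchet variances, but his theory passes through consistent estimates of the means. This article shows by example that variance-based inference can succeed where every estimator of the means fails. I construct a bounded countable metric space in which the sample Fréchet variance has error $O(n^{-1/2})$ uniformly over all distributions. Consider all models with quadratic growth at the cutoff, a conditional law that is Lipschitz in total variation on each side, and a design density bounded below, each with a fixed constant. Over this class, equally weighted local fits decide whether the mean jumps and recover the size of the jump exactly, with exponentially small error probability. With second-order smoothness, nondegenerate residuals and undersmoothing, the central limit theorem and the $\chi^2_1$ null limit also hold uniformly. Yet for every $n\ge2$, every estimator of the mean is wrong with probability at least $1-e^{-n}$ under some model in the class with growth constant $1/8$. Compact versions of the space keep the positive results while making the minimax rate for the mean arbitrarily slow.

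## 1 Introduction

When outcomes lie in a metric space, the conditional means on the two sides of a cutoff cannot be subtracted. Van Dijcke (2025), building on the analysis of variance of Dubey and Müller (2019) and the local regression of Petersen and Müller (2019), gets around this by comparing one-sided and pooled Fréchet variances. The resulting statistic depends on the fitted means only through scalar residuals. Its justification nevertheless begins by showing that the fitted means converge, and its uniform power guarantee assumes a finite entropy integral. How far can these requirements be relaxed? In particular, must the means be estimable at all?

This article shows that they need not be. I construct a space in which variance-based inference works uniformly over all models with fixed smoothness and growth constants, while no estimator of the means is uniformly consistent over those models. The one change to the procedure is that the means, and the mean-comparison statistic, are computed with equal weights in a window.

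The mechanism is an exact form of overfitting. With high probability, the fitted mean lies at precisely the same distance as the true mean from every observation used in the fit. The residual-based statistics therefore equal their oracle versions, even when the fitted mean itself is almost certainly wrong. So the conclusions of Van Dijcke (2025) extend to a space with infinite entropy, and in that space they cannot be strengthened to a statement about where the means are.

The example bears on three literatures. The first is inference for random objects. Recent general methods rely on convergence rates for fitted means (Cai, Guo and Hu, 2026; Kurisu et al., 2026) or on a uniform Donsker condition (Miyazaki, 2026). Neither is available uniformly in the space constructed here. Held-out losses, as used by Cai, Guo and Hu, are biased estimates of the variance there, whatever estimator is fitted on the training half.

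The second concerns gaps between testing and estimation. Gaps that are polynomial in the dimension are classical (Ingster and Suslina, 2003), and Kong and Valiant (2018) estimate the optimal risk of linear prediction from too few observations to learn the predictor. The equality protocol of Ambainis (1996) suggests unbounded gaps for special families of distributions. Here the gap is infinite, in one fixed space, and the variance bound holds for *every* distribution on it.

The third is learning theory. Shalev-Shwartz et al. (2010) prove that if a bounded learning problem is learnable, then its empirical optimal value is uniformly consistent. Theorems 3.1 and 3.4 show that the converse is false. The closest earlier example I know is that of Ben-David et al. (2019). It has a trivial optimal value on finitely supported distributions over an uncountable domain, and its learnability is independent of the axioms of set theory. The present example is countable and unconditional, and its hard distributions have unique, well-separated minimizers.

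The construction uses the complexes of Januszkiewicz and Świątkowski (2003, 2006). Brukhim et al. (2022) brought these complexes into learning theory, to show that finite Natarajan dimension does not imply multiclass learnability. I also use the passage to the face complex, as in Osajda (2013), and Farber's (1989) bound on maximal cliques.

Section 2 defines the space and the test, Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

## 2 Setup and Motivation

### 2.1 Conditional Fréchet Means and Variances

For a law $P$ on a bounded metric space $(\Omega,d)$, write
$$M_P(\omega)=\int d^2(y,\omega)\,dP(y),\qquad V(P)=\inf_{\omega\in\Omega}M_P(\omega),$$
and let $\mathcal M(P)$ be the set of minimizers. Say that $P$ has *growth* $\kappa>0$ at $m$ if
$$M_P(\omega)-M_P(m)\ge\kappa\,d^2(\omega,m)\quad\text{for all }\omega\in\Omega .$$
The empirical law of $N$ independent draws from $P$ is $\hat P_N$.

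Let $P_x$ be the law of $Y$ given $X=x$, and let $P_\pm$ be its limits from the right and left at a cutoff $c$. Their means and variances are $m_\pm$ and $V_\pm$. The hypotheses are $H_0^{\rm mean}:m_+=m_-$, $H_0^{\rm var}:V_+=V_-$, and their intersection $H_0$.

### 2.2 A Motivating Setting

Think of an observation as a partial list of features and of a candidate mean as a complete list. The loss is smaller when the observation is contained in the candidate. For the mean to be hard to estimate, every sample must leave many ways to complete the list. For the variance to be easy to estimate, a sample must not overstate how much of the population a single list can contain.

These requirements pull against each other. Suppose features come in many mutually exclusive pairs, with no other restriction. Then completions are plentiful. But a modest number of randomly drawn features usually fit in one list, although no list contains more than half of all features.

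Two such pairs form an induced 4-cycle in the graph of compatible features. Forbidding induced 4-cycles turns out to remove the overstatement. The following theorem says that it need not remove the freedom to complete.

**Theorem JŚ** (Januszkiewicz and Świątkowski, 2003; 2006, Section 19). *For every $r\ge2$ there is a nonempty finite simplicial complex $\Delta$ such that:*

1. *every set of pairwise adjacent vertices is a face, and the 1-skeleton has no induced 4-cycle;*
2. *every facet (maximal face) has $r$ vertices, and every face with $r-1$ vertices lies in exactly two facets.*

Such a complex is called a flag-no-square pseudomanifold.

### 2.3 The Space

Given such a $\Delta$, define a finite *block* $B$. It has one point for each face $\tau$, including the empty face, and one additional point $[C]$, called a *centre*, for each facet $C$. For distinct points set
$$\rho([C],[C'])=1,\qquad \rho(\tau,[C])=3-1\{\tau\subseteq C\},\qquad \rho(\tau,\tau')=4,$$
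and set $\rho(y,y)=0$. Then $\sqrt\rho$ is a metric, because its nonzero values lie in $[1,2]$.

Let $B_k$ be the block of a complex $\Delta_k$ with $r_k=k2^{k+2}$, and let $B_\infty=\{o\}$ be one further point. Fix any sequence $1=a_1\ge a_2\ge\dots>0$ and put $a_\infty=0$. Define $\Omega_a$ as the disjoint union of all blocks, with
$$d(y,y')=\begin{cases}a_k\sqrt{\rho(y,y')},& y,y'\in B_k,\ k<\infty,\\[2pt] 2\max(a_j,a_k),& y\in B_j,\ y'\in B_k,\ j\ne k.\end{cases}$$
Distances between blocks are ultrametric and are at least the diameters of the blocks involved, so $d$ is a metric. The space is countable and has diameter 2.

If $a_k\to0$, then $\Omega_a$ is compact. If $a\equiv1$, it is infinite and 1-separated. In that case the local entropy condition T1 of Van Dijcke (2025) holds trivially, and the global condition T2 fails.

### 2.4 The Jump Test

Let $\hat Q_+$ and $\hat Q_-$ be the empirical laws of the outcomes with $X_i$ in $[c,c+h_m]$ and $[c-h_m,c)$. Let $\hat m_\pm$ be any elements of $\mathcal M(\hat Q_\pm)$. Define
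$$F_n=V\big(\tfrac12\hat Q_++\tfrac12\hat Q_-\big)-\tfrac12V(\hat Q_+)-\tfrac12V(\hat Q_-),$$
$$\hat J_n=\inf\{d(\omega_+,\omega_-):\omega_\pm\in\mathcal M(\hat Q_\pm)\}.$$

The second stage is that of Van Dijcke (2025). Let $w_{\pm,i}$ be the one-sided local linear weights at $c$, with kernel $K$ and bandwidth $h\le h_m$, normalized to sum to one. Put
$$\hat V_\pm=\sum_iw_{\pm,i}\,d^2(Y_i,\hat m_\pm),\qquad \hat\sigma_\pm^2=\sum_iw_{\pm,i}\,d^4(Y_i,\hat m_\pm)-\hat V_\pm^2,$$
$$U_n=\frac{(\hat V_+-\hat V_-)^2}{S(\hat\sigma_+^2+\hat\sigma_-^2)/\hat f}.$$
Here $\hat f$ is a consistent estimator of the design density at $c$, computed from the $X_i$. With $K_j=\int_0^1u^jK(u)\,du$, the constant is
$$S=\frac{\int_0^1(K_2-uK_1)^2K^2(u)\,du}{(K_0K_2-K_1^2)^2}.$$

The test rejects $H_0^{\rm mean}$ if $F_n>0$. It rejects $H_0$ if $F_n>0$ or $nhU_n>\chi^2_{1,\alpha}$, the upper $\alpha$-quantile.

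## 3 Main Results

### 3.1 Assumptions

Write $\|\mu\|=\sup_{|g|\le1}|\int g\,d\mu|$ for the total variation norm.

**L1 (Sampling).** The pairs $(Y_i,X_i)$ are i.i.d., and $X$ has a density $f_X\ge f_0>0$ on $[c-\varepsilon,c+\varepsilon]$.

**L2 (Continuity).** $\|P_x-P_\pm\|\le L|x-c|$ for $0<\pm(x-c)\le\varepsilon$.

**L3 (Growth).** $P_\pm$ has growth $\kappa\in(0,1]$ at $m_\pm$.

These are one-sided, quantitative versions of the sampling, smoothness and curvature conditions in Van Dijcke (2025), with curvature exponent 2. Nothing is assumed about the pooled law or about uniqueness of sample means. The next two conditions are used only for limit distributions.

**L4 (Second-order regularity).** The density $f_X$ is continuous at $c$. There are finite signed measures $\dot P_\pm$ with $\|P_x-P_\pm-(x-c)\dot P_\pm\|\le L(x-c)^2$ on the respective sides. Also $\sigma_\pm^2:=\operatorname{var}_{P_\pm}d^2(Y,m_\pm)\ge\underline\sigma^2>0$.

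**K (Kernel and bandwidth).** $K$ is a continuous symmetric density supported in $[-1,1]$. Moreover $h\le h_m$, $nh\to\infty$ and $nh^5\to0$.

Throughout, $0<h_m\le\min\{\varepsilon,\kappa/(8L)\}$. This bandwidth need not tend to zero.

### 3.2 Estimation of the Fréchet Variance

**Theorem 3.1.** *There is an absolute constant $A$ such that, for every sequence $a$, every law $P$ on $\Omega_a$ and every $N\ge1$,*
$$E\,|V(\hat P_N)-V(P)|\le A/\sqrt N .$$

No uniqueness or growth is needed. Minimizing over the centres of a block amounts to finding the heaviest clique in a graph without induced 4-cycles. The weight of that clique can be estimated at the parametric rate, however large the graph is.

### 3.3 Exact Recovery of Residuals and of the Jump

**Theorem 3.2.** *Let $Y$ take values in $\Omega_a$ and let L1–L3 hold. There is a constant $\Lambda$, depending only on $\kappa$ and $f_0$, such that the following hold together with probability at least $1-\Lambda\exp(-nh_m/\Lambda)$:*

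(a) *$d(Y_i,\hat m_\pm)=d(Y_i,m_\pm)$ for every observation in the corresponding window and every choice of $\hat m_\pm$;*

(b) *$\hat J_n=d(m_+,m_-)$;*

(c) *$F_n>0$ if and only if $m_+\ne m_-$.*

With fixed $h_m$, the error probability is exponentially small in $n$. Exponential bounds are natural in a discrete space. The content of the theorem is that $\Lambda$ does not depend on the block containing the means.

The idea behind (a) is a perturbation argument. Suppose a sample mean were closer than the true mean to some point $y$. Then adding a small atom at $y$ would produce a law whose variance the sample underestimates, which the variance bound rules out. So no residual can be too small. Since the fit minimizes the sum of squared residuals, none can be too large either.

### 3.4 Asymptotic Distribution of the Test

**Corollary 3.3.** *Consider any sequence of models on $\Omega_a$ that satisfy L1–L4 with the same constants and the same $f_X$, and let K hold. Then*
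$$\frac{\sqrt{nh}\,(\hat V_\pm-V_\pm)}{(S\hat\sigma_\pm^2/\hat f)^{1/2}}$$
*converge jointly to independent standard normal variables. Under $H_0$, $\Pr(F_n=0)\to1$ and $nhU_n\to_d\chi_1^2$, so the test has asymptotic size $\alpha$. Its power tends to one if $m_+\ne m_-$ for all $n$, or if $\sqrt{nh}\,|V_+-V_-|\to\infty$.*

The model may change with $n$, so these limits are uniform over the class.

### 3.5 Impossibility of Estimating the Means

**Theorem 3.4.** *Let $n\ge2$, and let $\hat m$ be any estimator, possibly randomized, with values in $\Omega_a$. There is a law $P$ with growth $1/8$ at its mean $m$, and with $\operatorname{var}_Pd^2(Y,m)\ge3/4$, such that the following holds. If $Y\sim P$ is independent of $X$, then*
$$\Pr\{d(\hat m,m)\ge a_n\}\ge1-e^{-n},\qquad E\{M_P(\hat m)-V(P)\}\ge\tfrac12a_n^2(1-e^{-n}).$$

With a uniform design, these models satisfy L1–L4 with $\kappa=1/8$ and $L=0$. They therefore belong to the class covered by Theorem 3.2 and Corollary 3.3.

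For $a\equiv1$, no estimator of the mean is uniformly consistent. The second inequality shows further that a held-out average of $d^2(Y_i,\hat m)$ has worst-case bias above $0.4$ as an estimate of $V(P)$, whatever $\hat m$ is. For $a_n\to0$, the space is compact and the minimax rate is no faster than $a_n$, which may tend to zero as slowly as one likes.

The last result explains why the first stage uses equal weights.

**Proposition 3.5.** *Let $a\equiv1$. Let $w_1,\dots,w_n$ be weights that depend only on the $X_i$ and sum to one, and put $\nu=\sum_i\max(-w_i,0)$. There is a law $P$ with growth $1/3$ such that, if $Y\sim P$ is independent of $X$, then with probability at least $1-ne^{-n}$,*
$$\inf_\omega\sum_iw_i\,d^2(Y_i,\omega)\le V(P)-\nu .$$

For one-sided local linear weights, $\nu$ tends in probability to a positive constant, since $K_2-uK_1$ changes sign on the kernel's support. The minimized local linear criterion is therefore not uniformly consistent. Signed weights are harmless in the second stage because the residuals are by then exact.

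## 4 Conclusion

Comparing Fréchet variances can do strictly more than comparing estimated Fréchet means. In $\Omega_a$ with $a\equiv1$, one can uniformly decide whether the mean jumps, measure the jump, and obtain the usual limit theory for the variances, although neither mean can be located uniformly. A uniform validity proof for this test cannot pass through convergence of the fitted means.

The example concerns what holds in general metric spaces, and it has clear limits. The space is not geodesic. The hard law changes with $n$, as it must, since for a fixed law with growth the sample mean is consistent. The complexes have doubly exponentially many vertices in $r$ (Constantinescu, Kahle and Varbaro, 2019, Theorem 4.2), which rules out simulation. I do not know how large the gap between estimating the variance and estimating the mean can be in spaces of polynomial entropy.

## Appendix: Proofs

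The letter $A$ denotes absolute constants whose value may change from line to line.

### A.1 Heaviest Cliques

Let $H$ be a finite graph with no induced 4-cycle. For a law $Q$ on its vertices, let $W(Q)$ be the largest $Q$-mass of a clique.

**Lemma A.1** (Farber, 1989). *If $H$ has $k\ge1$ vertices, it has at most $k^2$ maximal cliques.*

*Proof.* Fix a vertex $v$. Each maximal clique $C$ of $H-v$ yields one maximal clique of $H$, namely $C$ or $C\cup\{v\}$. Any other maximal clique of $H$ has the form $C\cup\{v\}$ with $C$ not maximal in $H-v$. Then some $u\notin C\cup\{v\}$ is adjacent to all of $C$, and $u$ is not adjacent to $v$.

The common neighbours of $u$ and $v$ form a clique, since otherwise there would be an induced 4-cycle. By maximality this clique equals $C$. So $v$ adds at most $k-1$ maximal cliques, and induction gives at most $1+\binom k2$ in total. ∎

**Lemma A.2.** *Let $0<\eta\le1$. If cliques $C_1,\dots,C_M$ satisfy $Q(C_i)\ge W(Q)-\eta/4$ and $Q(C_i\triangle C_j)\ge\eta$ for $i\ne j$, then $M\le A\eta^{-6}$.*

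*Proof.* Assume $M\ge2$ and take two of the cliques, $C$ and $C'$. Then
$$Q(C\cup C')=\tfrac12\{Q(C)+Q(C')+Q(C\triangle C')\}\ge W(Q)+\eta/4 .$$
For $u\in C\setminus C'$, let $D(u)$ be its set of non-neighbours in $C'\setminus C$. These sets are nested. Indeed, $v\in D(u)\setminus D(u')$ and $v'\in D(u')\setminus D(u)$ would give the induced cycle $u,u',v,v'$.

Let $T=\{u:Q(D(u))\ge\eta/8\}$ and $T'=\bigcup_{u\notin T}D(u)$. Nestedness gives $Q(T')<\eta/8$. Deleting $T\cup T'$ from $C\cup C'$ leaves a clique, so $Q(T)\ge\eta/8$. Hence two independent draws from $Q$ form a non-edge between $C$ and $C'$ with probability at least $\eta^2/64$.

Draw $k=\lceil128\eta^{-2}\log M\rceil$ independent pairs. A given pair of cliques receives no such non-edge with probability at most $M^{-2}$. So for some outcome, every pair of cliques receives one. In the subgraph induced on the drawn vertices, the traces of $C_1,\dots,C_M$ then extend to distinct maximal cliques.

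Lemma A.1 gives $M\le4k^2\le A\eta^{-4}\log^2M$. Since $\log^2M\le AM^{1/3}$, the claim follows. ∎

**Lemma A.3.** *For every law $P$ on the vertices of $H$, $\;EW(\hat P_N)\le W(P)+A/\sqrt N$.*

*Proof.* Draw $Y_1,Y_1',\dots,Y_N,Y_N'$ from $P$, and let $Q$ be their empirical law. Swap the members of each pair according to independent random signs $\xi_i$. The first members then have empirical law $Q+Z$, distributed as $\hat P_N$, where
$$Z(C)=\frac1{2N}\sum_i\xi_i\{1_C(Y_i)-1_C(Y_i')\}.$$

Condition on the $2N$ points. Let $\mathcal C$ be the set of maximal cliques of the subgraph they induce, so $|\mathcal C|\le4N^2$. Put $\eta_0=N^{-1/3}$ and $\mathcal C_0=\{C\in\mathcal C:Q(C)\ge W(Q)-\eta_0\}$. Then
$$W(Q+Z)-W(Q)\le\max_{\mathcal C_0}|Z(C)|+\max_{\mathcal C}\,(Z(C)-\eta_0)^+ .$$
By Hoeffding's inequality and $|Z|\le1$, the last term has mean at most $4N^2\exp(-2N^{1/3})\le A/\sqrt N$.

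For the first term, $Z(C)-Z(C')$ is sub-Gaussian with variance proxy $Q(C\triangle C')/N$, and $Z(C)$ has variance proxy $1/(4N)$. Any subset of $\mathcal C_0$ that is $\eta$-separated in $Q(\cdot\triangle\cdot)$ has at most $A\eta^{-6}$ elements. For $\eta\ge4\eta_0$ this is Lemma A.2. For smaller $\eta$ it follows from $|\mathcal C|\le4\eta_0^{-6}$. Dudley's inequality therefore gives
$$E\max_{\mathcal C_0}|Z|\le\frac A{\sqrt N}\Big(1+\int_0^1\sqrt{\log(Au^{-12})}\,du\Big)\le\frac A{\sqrt N}.$$

Thus $EW(\hat P_N)\le EW(\hat P_{2N})+A/\sqrt N$. Sum this over $N,2N,4N,\dots$. Since $H$ is finite, $EW(\hat P_{2^jN})\to W(P)$. ∎

### A.2 Results for a Single Block

In this subsection, $M$, $V$ and $\mathcal M$ refer to one block with squared distance $\rho$. No constant depends on the block.

**Lemma A.4.** *Let $\hat Q_1,\hat Q_2$ be the empirical laws of independent samples of sizes at least $N$ from $Q_1,Q_2$. For $t\in[0,1]$, put $R=(1-t)Q_1+tQ_2$ and $\hat R=(1-t)\hat Q_1+t\hat Q_2$. Then, for $u>0$,*
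$$E\{V(\hat R)-V(R)\}^2\le A/N,\qquad \Pr\{|V(\hat R)-V(R)|>A/\sqrt N+u\}\le2e^{-Nu^2/8}.$$

*Proof.* **Step 1: centres.** Let $H$ be the graph whose vertices are the faces of $\Delta$, with two faces adjacent when their union is a face. By property 1 of Theorem JŚ, a set of faces is a clique of $H$ exactly when all of them lie in one facet.

The graph $H$ has no induced 4-cycle. Suppose $\tau_1,\dots,\tau_4$ were one. Choose $u_i\in\tau_i$ so that $u_1,u_3$ are distinct and non-adjacent, and likewise $u_2,u_4$. Consecutive $u_i$ are equal or adjacent. Equality is impossible: if $u_1=u_2$, say, then $u_1$ is equal or adjacent to $u_3$. So the $u_i$ form an induced 4-cycle in $\Delta$, a contradiction.

Put $\lambda(\tau)=\tau$ and $\lambda([C])=C$. For every point $y$ of the block,
$$\rho(y,[C])=1+2\cdot1\{y\text{ is a face}\}-1\{\lambda(y)\subseteq C\}.$$
Therefore
$$V_0(P):=\min_CM_P([C])=1+2P(\text{faces})-W(P\circ\lambda^{-1}).$$
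Lemma A.3 and the Efron–Stein inequality give $E\{V_0(P)-V_0(\hat P_N)\}^+\le A/\sqrt N$.

**Step 2: faces.** For any law $Q$ and any face $\tau$,
$$M_Q(\tau)\ge4Q(\text{faces})-4Q(\{\tau\})+2Q(\text{centres}),\qquad V_0(Q)\le3Q(\text{faces})+Q(\text{centres}).$$
Hence
$$M_Q(\tau)-V_0(Q)\ge1-4Q(\{\tau\}).\tag{1}$$

Let $\mathcal S$ be the set of faces with $P$-mass at least $1/8$, so $|\mathcal S|\le8$. By Chebyshev's inequality, the probability that some other face has empirical mass above $1/4$ is at most $64\sum_\tau P(\{\tau\})/N\le64/N$. Outside that event, (1) gives
$$V(P)-V(\hat P_N)\le\{V_0(P)-V_0(\hat P_N)\}^++\sum_{\tau\in\mathcal S}|M_{\hat P_N}(\tau)-M_P(\tau)| .$$
Consequently $EV(\hat P_N)\ge V(P)-A/\sqrt N$ for every $P$.

**Step 3: mixtures.** Select $N$ observations without replacement, each time choosing the second sample with probability $t$ and the first otherwise. The selected observations are i.i.d. from $R$. Given the data, their empirical law has mean $\hat R$.

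As an infimum of linear functionals, $V$ is concave. Jensen's inequality and Step 2 therefore give
$$V(R)-A/\sqrt N\le EV(\hat R)\le V(R).$$
Changing one observation changes $V(\hat R)$ by at most four times its weight, and the squares of these bounds sum to at most $16/N$. The Efron–Stein and McDiarmid inequalities finish the proof. ∎

Say that $Q$ has *gap* $\gamma\in(0,1]$ at $m$ if $M_Q(\omega)\ge M_Q(m)+\gamma$ for all $\omega\ne m$. Below, "w.h.p." means outside an event of probability at most $\Lambda e^{-N/\Lambda}$, where $\Lambda$ depends only on $\gamma$. In proving such statements one may assume that $N$ is large in terms of $\gamma$.

**Lemma A.5.** *Let $Q$ have gap $\gamma$ at $m$. Let $\hat Q$ be the empirical law of $N$ draws $Y_1,\dots,Y_N$, and fix a point $y_0$. W.h.p., every $\hat m\in\mathcal M(\hat Q)$ satisfies*
$$\rho(Y_i,\hat m)=\rho(Y_i,m)\ \text{ for all }i,\qquad \rho(y_0,\hat m)\ge\rho(y_0,m).$$
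*In particular, $m\in\mathcal M(\hat Q)$.*

*Proof.* Put $t=\gamma/5$ and $R_y=(1-t)Q+t\delta_y$. Since $(1-t)\gamma\ge4t$, the point $m$ is a mean of $R_y$ for every $y$. W.h.p., $M_{\hat Q}(m)\le M_Q(m)+t/3$, and
$$V\big((1-t)\hat Q+t\delta_y\big)\ge(1-t)M_Q(m)+t\rho(y,m)-t/3\tag{2}$$
for all $y\in\{y_0,Y_1,\dots,Y_N\}$.

For $y_0$, inequality (2) follows from Lemma A.4 with $Q_2=\delta_{y_0}$. For $Y_i$, condition on its value and apply Lemma A.4 to the other $N-1$ observations. Restoring $Y_i$ changes the left side by at most $4/N$. The union bound costs a factor $N+1$, which is absorbed into $\Lambda$.

The left side of (2) is at most $(1-t)M_{\hat Q}(\hat m)+t\rho(y,\hat m)$. Also $M_{\hat Q}(\hat m)\le M_{\hat Q}(m)\le M_Q(m)+t/3$. Hence $\rho(y,\hat m)\ge\rho(y,m)-2/3$. Since $\rho$ is integer-valued, $\rho(y,\hat m)\ge\rho(y,m)$.

Finally, $\sum_i\rho(Y_i,\hat m)\le\sum_i\rho(Y_i,m)$, which forces equality for every $i$. ∎

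**Lemma A.6.** *Let $Q_\pm$ have gap $\gamma$ at $m_\pm$, and take independent samples of sizes at least $N$. W.h.p., the smallest value of $\rho$ between $\mathcal M(\hat Q_+)$ and $\mathcal M(\hat Q_-)$ is $\rho(m_+,m_-)$.*

*Proof.* By Lemma A.5, w.h.p. $m_\pm\in\mathcal M(\hat Q_\pm)$. This gives the upper bound and settles the case $m_+=m_-$.

If $m_+\ne m_-$, then
$$V(\tfrac12Q_++\tfrac12Q_-)\ge\tfrac12V(Q_+)+\tfrac12V(Q_-)+\gamma/2.$$
By Lemma A.4, w.h.p. the empirical version holds with $\gamma/4$ in place of $\gamma/2$. So the two sets of sample means are disjoint. This suffices when both means are centres, because then $\rho(m_+,m_-)=1$.

Suppose instead that $m_+$, say, is a face. By (1) it has mass at least $1/4$, so w.h.p. it is observed. Its residual is zero, so Lemma A.5 gives $\mathcal M(\hat Q_+)=\{m_+\}$. Now apply Lemma A.5 to $Q_-$ with $y_0=m_+$. ∎

### A.3 Proofs for the Jump Test

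**Proof of Theorem 3.1.** Let $j(y)$ be the index of the block containing $y$. For $\omega\in B_k$ with $k<\infty$, the definition of $d$ gives
$$d^2(y,\omega)=d^2(y,o)+a_k^2g_\omega(y),\qquad g_\omega(y)=\{\rho(y,\omega)-4\}1\{y\in B_k\}+\phi_k(j(y)),$$
where $\phi_k(j)=4(1-a_j^2/a_k^2)^+$. Note that $|g_\omega|\le4$.

Write $p_k=P(B_k)$, let $P^k$ be the conditional law on $B_k$, and let $V_k$ be the variance functional of that block. Define
$$G_k(P)=\min_{\omega\in B_k}\int g_\omega\,dP=p_k\{V_k(P^k)-4\}+\int\phi_k(j(y))\,dP(y).$$
The first term is zero if $p_k=0$. Set $g_o=0$ and $G_\infty=0$. Then
$$\min_{B_k}M_P=M_P(o)+a_k^2G_k(P).\tag{3}$$
A block of zero mass has $G_k\ge0$, so every finitely supported law has a mean.

Let $\Gamma=\sup_k|G_k(\hat P_N)-G_k(P)|$. Each $\phi_k$ is nondecreasing with values in $[0,4]$. By the Dvoretzky–Kiefer–Wolfowitz inequality for $j(Y)$, the $\phi_k$ terms contribute at most $A/\sqrt N$ to $E\Gamma$.

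The remaining term for block $k$ has error at most
$$\hat p_k|V_k(\hat P^k)-V_k(P^k)|+4|\hat p_k-p_k|.$$
Conditioning on the block count and using Lemma A.4 bounds its second moment by $Ap_k/N$. Bound the supremum over $k$ by the root of the sum of squares. This yields
$$E\Gamma\le A/\sqrt N.\tag{4}$$
By (3), $|V(\hat P_N)-V(P)|\le|M_{\hat P_N}(o)-M_P(o)|+\Gamma$, which proves the theorem. ∎

**Proof of Theorem 3.2.** **Step 1: the window laws.** For all $y,\omega,\omega'$,
$$|d^2(y,\omega)-d^2(y,\omega')|\le4d^2(\omega,\omega').\tag{5}$$
To see this, take $\omega\ne\omega'$ and let $l=\min\{j(\omega),j(\omega')\}$, so that $d(\omega,\omega')\ge a_l$. If $j(y)<l$, the two distances from $y$ are equal. Otherwise both are at most $2a_l$.

Let $Q_\pm$ be the law of $Y$ given that $X$ lies in the corresponding window. By L2, $\|Q_\pm-P_\pm\|\le Lh_m\le\kappa/8$. By (5) and L3, $Q_\pm$ has growth $\gamma=\kappa/2$ at $m_\pm$.

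Each window contains at least $nh_mf_0/2$ observations, outside an event of probability at most $2\exp(-nh_mf_0/8)$. Given window membership, these observations form independent i.i.d. samples from $Q_\pm$.

**Step 2: the sample means lie in the correct block.** Consider one side. Drop the sign, let $N$ be its sample size, and let $m\in B_k$. For $j\ne k$ and $l=\min(j,k)$, growth gives $\min_{B_j}M_Q-M_Q(m)\ge4\gamma a_l^2$. With $\Gamma$ computed for $Q$, equation (3) then gives
$$\min_{B_j}M_{\hat Q}-M_{\hat Q}(m)\ge a_l^2\Big\{4\gamma-\Gamma-\Big|\int g_m\,d(\hat Q-Q)\Big|\Big\}.$$
Changing one observation changes $\Gamma$ by at most $8/N$. By (4) and McDiarmid's inequality, the expression in braces is positive w.h.p. On that event, $\mathcal M(\hat Q)\subseteq B_k$.

**Step 3: inside the block.** If $k=\infty$, then $\hat m=o=m$. Otherwise, every point outside $B_k$ is equidistant from all points of $B_k$. The sample means are therefore exactly the block-level means of the observations in $B_k$.

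For $\omega\in B_k\setminus\{m\}$, growth gives
$$Q(B_k)\int\{\rho(y,\omega)-\rho(y,m)\}\,dQ^k(y)\ge\gamma .$$
So $Q^k$ has gap $\gamma$ at $m$, and $Q(B_k)\ge\gamma/4$. W.h.p. the block receives at least $\gamma N/8$ observations. Given the block indices, they are i.i.d. from $Q^k$. Lemma A.5 now gives (a).

If $m_+$ and $m_-$ lie in different blocks, or both equal $o$, then (b) follows from Step 2. Otherwise it follows from Lemma A.6.

Finally, the pooled empirical law has a mean, so $F_n=0$ exactly when $\mathcal M(\hat Q_+)$ and $\mathcal M(\hat Q_-)$ intersect. If $m_+=m_-$, both sets contain this point, by (a). If $m_+\ne m_-$, they are disjoint, by (b). This proves (c). ∎

**Proof of Corollary 3.3.** Since $nh_m\to\infty$ and $h\le h_m$, Theorem 3.2(a) allows each squared residual to be replaced by $Z_i=d^2(Y_i,m_\pm)\in[0,4]$.

On either side, the local linear weights depend only on the design. They satisfy $\sum w_i=1$ and $\sum w_i(X_i-c)=0$, together with
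$$\sum|w_i|=O_p(1),\qquad nh\max|w_i|=O_p(1),\qquad nh\sum w_i^2\to_pS/f_X(c)$$
(Fan and Gijbels, 1996).

Condition on the design. By L4, $\sum w_iZ_i$ has mean $V_\pm+O_p(h^2)$, and this bias is negligible because $nh^5\to0$. By L2, its variance is $\{1+o_p(1)\}S\sigma_\pm^2/\{nhf_X(c)\}$. The summands are uniformly $O_p(1/(nh))$, so Lindeberg's condition holds. The two sides are conditionally independent.

Chebyshev's inequality, applied to $\sum w_iZ_i^2$, gives $\hat\sigma_\pm^2-\sigma_\pm^2\to_p0$. This proves the joint normal limit. The size and power statements follow from it and from Theorem 3.2(c). ∎

### A.4 Proofs of the Lower Bounds

Work in $\Delta_n$, with $r=r_n$. For a facet $C$, let $P_C$ be the uniform law on the $2^r$ faces contained in $C$.

**Lemma A.7.** *Let $C$ be a uniformly random facet. Given $C$, let $Y_1,\dots,Y_n,Y$ be i.i.d. from $P_C$. If a facet $C'$ is chosen using $Y_1,\dots,Y_n$ and independent randomization, then $\Pr(Y\subseteq C')\le e^{-n}$.*

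*Proof.* First, for any vertex set $U$ and any vertex $v\notin U$, at most half of the facets containing $U$ also contain $v$. To see this, map each facet $D\supseteq U\cup\{v\}$ to the other facet $D^*$ that contains $D\setminus\{v\}$. Then $D^*$ contains $U$ but not $v$.

This map is injective. The vertex $v$ is not adjacent to all of $D^*$, since no face has $r+1$ vertices. So $D\setminus\{v\}$ is exactly the set of neighbours of $v$ in $D^*$.

Now let $U=Y_1\cup\dots\cup Y_n$ and $J=r-|U|$, so that $J\sim\mathrm{Bin}(r,2^{-n})$. The likelihood is $2^{-rn}1\{U\subseteq C\}$. Given the data and $C'$, the facet $C$ is therefore uniform among those containing $U$. Iterating the first observation gives
$$\Pr(T\subseteq C\mid\text{data},C')\le2^{-|T|}\quad\text{whenever }T\cap U=\emptyset .$$

Let $T_0$ be the set of vertices in $C'\setminus U$ that are adjacent to all of $U$. Then $U\cup T_0$ is a face, so $|T_0|\le J$. If $Y\subseteq C'$, then $Y\setminus U\subseteq T_0$. Moreover, $Y\setminus U$ is uniform on the $2^J$ subsets of $C\setminus U$. Hence
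$$\Pr(Y\subseteq C'\mid\text{data},C')\le\sum_{T\subseteq T_0}2^{-J}2^{-|T|}\le(3/4)^J .$$
Finally, $E(3/4)^J=(1-2^{-n-2})^r\le e^{-n}$, because $r=n2^{n+2}$. ∎

**Proof of Theorem 3.4.** Put $m=[C]$, so that $M_{P_C}(m)=2a_n^2$. The excess $M_{P_C}(\omega)-2a_n^2$ at other points is as follows.

- At a centre $[C']\ne m$ of $B_n$, it equals $a_n^2(1-2^{-|C\setminus C'|})\ge a_n^2/2$, and $d^2(\omega,m)=a_n^2$.
- At a face of $B_n$, it is at least $a_n^2(2-4\cdot2^{-r})\ge a_n^2$, and $d^2(\omega,m)\le3a_n^2$.
- Outside $B_n$, it equals $d^2(\omega,m)-2a_n^2$, and $d^2(\omega,m)\ge4a_n^2$.

So $P_C$ has growth $1/3$ at $m$. Define $\pi_C([C'])=P_C(Y\subseteq C')$ at centres of $B_n$, and $\pi_C=0$ elsewhere. Then $\pi_C(m)=1$, and the excess is everywhere at least $a_n^2\{1-\pi_C(\omega)\}$.

Fix $y^\circ\in B_1$ and let $P=\frac34P_C+\frac14\delta_{y^\circ}$. Every point outside $B_1$ is at distance 2 from $y^\circ$, so at such points the excess is multiplied by $3/4$. For $\omega\in B_1$, we have $M_P(\omega)\ge3$, $M_P(m)\le5/2$ and $d^2(\omega,m)=4$. Thus $P$ has growth $1/8$ at $m$, and
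$$M_P(\omega)-V(P)\ge\tfrac12a_n^2\{1-\pi_C(\omega)\}\quad\text{for all }\omega.\tag{6}$$
Also $\operatorname{var}_Pd^2(Y,m)=\frac3{16}(4-2a_n^2)^2\ge\frac34$.

A sample from $P$, together with its covariates, can be simulated from a sample from $P_C$ without knowing $C$. By Lemma A.7, the average of $E\pi_C(\hat m)$ over facets is at most $e^{-n}$. Choose a facet for which it is at most $e^{-n}$.

Then $\Pr(\hat m=m)\le e^{-n}$, and every other point is at distance at least $a_n$ from $m$. This is the first inequality. The second follows from (6). ∎

**Proof of Proposition 3.5.** Draw $C$ uniformly and let $Y\sim P_C$, so that $V(P_C)=2$. Using only the design and the observations with $w_i\ge0$, choose a facet $C'$ that contains all those observations.

By Lemma A.7 and a union bound, with probability at least $1-ne^{-n}$ no observation with negative weight is contained in $C'$. On that event,
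$$\sum_iw_id^2(Y_i,[C'])=3-\sum_{w_i\ge0}w_i=2-\nu .$$
The probability bound holds on average over $C$, and hence for some fixed $C$. ∎
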